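\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Cooling Can Soften a Mask:\\ Sharp Limits of Normalized Hardness under Overlapping Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LaPrune replaces the temperature of a soft top-$k$ layer by a normalized second moment $\gamma$. This works because, under one budget, cooling always hardens the mask. We determine how far that principle extends. For a downward-closed selection rule, with any number of unconstrained items added, it holds exactly when the rule is a matroid or the kernel is uniform. Under row and column budgets, cooling can turn a near-permutation into a diffuse matrix, and can do so repeatedly. For the Laplace and Sinkhorn kernels and a budget fraction $a\le1/2$, the number of falls from $\gamma\ge1-\delta$ to a fixed level $\theta$ is at most
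\[
\frac{(1+o(1))\,\delta\ln(1/a)}{(1+\kappa)(1-\sqrt\theta)\ln(1/\delta)}\qquad(\delta\to0)
\]
under any convex constraints, where $\kappa=1$ for Laplace and $\kappa=0$ for Sinkhorn. Doubly stochastic matrices attain this bound, including its constant, up to integer rounding. We deduce an asymptotically tight floor on hardness under further cooling and a sharp near-binary law.
\end{abstract}

\section{Introduction}

Sparse models often have to meet several budgets at once. A balanced router sends each token to one expert and gives each expert the same load. A learned permutation uses every row and every column once. A pruning rule may limit the weights kept in each layer as well as their total. Such selections are commonly relaxed during training, and a temperature is lowered to bring the relaxation close to a discrete choice.

Temperature depends on the scale of the scores, so it is a poor description of how discrete a mask is. LaPrune \citep{laprune} uses instead the \emph{normalized hardness}
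\[
\gamma(p)=\frac{\sum_ip_i^2-ak}{k(1-a)},\qquad a=\frac kn,
\]
of a mask $p\in[0,1]^n$ of mass $k$. Its unique-temperature theorem shows that, for distinct scores and one budget, $\gamma$ increases strictly as the temperature falls. The theorem defines the layer and justifies its bisection solver. Its authors name other mask families, other concentration statistics, and larger architectures as directions for extension.

We show where these extensions stop. The theorem survives under matroid constraints. It fails for doubly stochastic matrices, which are described by two matroids, and the failure can span almost the whole range of $\gamma$. For large enough $m$, there is an $m\times m$ score matrix whose Sinkhorn plan has $\gamma>0.99$ at one temperature and $\gamma<0.01$ at a lower one. We call such an event a \emph{reversal}.

We prove the following:
\begin{itemize}
\item a characterization of the downward-closed rules, kernels, and smooth separable convex statistics for which cooling always hardens, when unconstrained items may be added (Theorem~\ref{thm:matroid}),
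\item for $a\le1/2$, reversals from arbitrarily near the binary endpoint to a fixed level exist exactly for the kernels that never vanish (Theorem~\ref{thm:kernels}),
\item for kernels with exponential tails and $a\le1/2$, an upper bound on the number of such reversals under any convex constraints, and a construction with the same leading constant (Theorem~\ref{thm:count}),
\item for the same kernels, sharp asymptotics for the hardness that cooling can remove, both for large assignment problems (Corollary~\ref{cor:floor}) and at a fixed budget fraction (Theorem~\ref{thm:binary}).
\end{itemize}

\section{Related Work}

\paragraph{Temperature and Concentration.}
LapSum \citep{lapsum}, Fast LapSum \citep{fastlapsum}, and LaPrune impose a single budget. For softmax, cooling increases every symmetric convex statistic. \citet{mattei} review this classical fact and show that entropy need not be monotone when the conditionals of an autoregressive model are tempered separately. In our examples the regularizing entropy stays monotone while the second moment does not. The second moment also appears as the saturation of mean-field annealing \citep{peterson}.

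\paragraph{Where Budgets Overlap.}
Entropic transport \citep{cuturi} is used to learn permutations \citep{mena} and to balance expert loads \citep{clark}. On a finite problem, the plan converges to the maximum-entropy point of the optimal face \citep{cominetti}. Our Lemma~\ref{lem:faces} applies this idea at several scales. The closest negative result is due to \citet{gonzalez}: under quadratic regularization, the support of an $m\times m$ plan can fail to shrink monotonically exactly when $m\ge5$. The second moment is monotone in their setting. We know of no earlier sharp bound on the size or number of hardness reversals. Our upper bound uses a form of the Pythagorean inequality of \citet{csiszar}. Charging changes of a solution to a limited supply of entropy is also familiar from decremental matching \citep{jambulapati}.

\paragraph{Matroids and Majorization.}
One point of a matroid base polytope minimizes all symmetric separable convex functions at once, a fact that goes back to \citet{fujishige}. Related coincidences fail for the intersection of two base polyhedra \citep{frank}. \citet{schoot} characterizes base polyhedra by the existence of such a point after every translation. Theorem~\ref{thm:matroid} is in the same spirit. It compares different points of a temperature path, and its converse needs only one kernel and one statistic.

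\paragraph{Background: Masks under General Constraints.}
A \emph{kernel} is a CDF $\sigma$ whose quantile function $\psi:(0,1)\to\mathbb R$ is integrable and continuously differentiable with $\psi'>0$. We extend $\psi$ to $0$ and $1$ by its limits, which may be infinite, and put
\[
\omega(x)=\int_0^x\psi(u)\,du,\qquad \Omega(p)=\sum_i\omega(p_i).
\]
A \emph{feasible set} is a nonempty compact convex set $K\subseteq\{p\in[0,1]^n:\sum_ip_i=k\}$, where $k\in\{1,\dots,n-1\}$. For scores $r\in\mathbb R^n$ and $t>0$, the mask is the usual regularized prediction \citep{blondel}
\begin{equation}
\label{eq:mask}
p(t)=\operatorname*{arg\,max}_{p\in K}\ \langle r,p\rangle-t\,\Omega(p).
\end{equation}
It is unique and continuous in $(r,t)$, because $\Omega$ is continuous and strictly convex. We write $\gamma(t)=\gamma(p(t))$.

The point $\sigma(z)$ maximizes $zx-\omega(x)$ on $[0,1]$. Hence a single budget gives $p_i=\sigma((r_i-b)/t)$ for a barrier $b$, which is LapSum when $\sigma$ is the Laplace CDF. Our main example is the set $\mathcal B_m$ of doubly stochastic $m\times m$ matrices, for which $n=m^2$, $k=m$, and $a=1/m$. Here each row and each column has its own barrier, and the kernel $\sigma(z)=\min\{e^z,1\}$ gives the Sinkhorn plan.

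\section{Monotone Hardness: The Matroid Boundary}

\paragraph{Selection Rules and Statistics.}
A \emph{rule} is a nonempty family $\mathcal I$ of subsets of a finite set $E$ that is closed under taking subsets. It is a matroid if, whenever $I,J\in\mathcal I$ and $|I|<|J|$, some $i\in J\setminus I$ has $I+i\in\mathcal I$. A rule may govern only part of a model, so we allow $f\ge0$ further \emph{free} items and consider the feasible sets
\[
K(\mathcal I,f,k)=\operatorname{conv}\{\mathbf 1_S:\ S\subseteq E\sqcup[f],\ |S|=k,\ S\cap E\in\mathcal I\}.
\]
A \emph{statistic} is a function $M_\phi(p)=\sum_i\phi(p_i)$, where $\phi$ is convex and continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$. The second moment $M_2$ has $\phi(x)=x^2$.

\begin{theorem}[Matroid Boundary]
\label{thm:matroid}
Fix a rule $\mathcal I$, a kernel, and a statistic $M_\phi$. The following are equivalent.
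\begin{enumerate}
\item On every feasible set $K(\mathcal I,f,k)$ and for all scores, $M_\phi(p(t))$ is nonincreasing in $t$.
\item The rule $\mathcal I$ is a matroid, or $\phi'$ is an affine function of $\psi$.
\end{enumerate}
If $\mathcal I$ is a matroid and the scores are pairwise distinct, then every hardness strictly between $\lim_{t\to\infty}\gamma(t)$ and $1$ is attained at exactly one temperature.
\end{theorem}

All proofs are in the Supplementary Materials. The theorem extends LaPrune to nested capacity limits, forests, and every other matroid. Beyond matroids, the kernel determines the statistic, which must be $\Omega$ up to an affine change. In particular, the second moment is compatible only with the CDF of a uniform distribution, that is, with quadratic regularization.

\section{Theoretical Analysis of Hardness Reversals}

A small violation of monotonicity might do no harm, so we now count large ones. Let $0<\theta<1-\delta<1$. A score vector has $R$ \emph{$(\delta,\theta)$-reversals} if there are temperatures $t_1>t_1'>\dots>t_R>t_R'$ with
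\[
\gamma(t_j)\ge1-\delta,\qquad \gamma(t_j')\le\theta\qquad(1\le j\le R).
\]
Every target hardness in $(\theta,1-\delta)$ is then attained at $2R-1$ or more temperatures.

\paragraph{Which Kernels Reverse.}
The answer depends only on whether the kernel takes the value zero.

\begin{theorem}[Kernel Dichotomy]
\label{thm:kernels}
If $\sigma>0$ everywhere, then for all $\delta,\theta,R$ there are $m$ and pairwise distinct scores on $\mathcal B_m$ with $R$ $(\delta,\theta)$-reversals. If $\sigma$ vanishes somewhere, then for every $\theta$ there is $\delta>0$ such that no feasible set with $a\le1/2$, in any dimension, admits a $(\delta,\theta)$-reversal.
\end{theorem}

\paragraph{Worst-Case Count for Any Convex Constraints.}
A kernel has \emph{exponential tails} if there are $\kappa\in[0,1]$ and $C<\infty$ such that
\begin{equation}
\label{eq:tails}
|\psi(x)-\ln x+\kappa\ln(1-x)|\le C\qquad(0<x<1).
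\end{equation}
The Laplace and logistic kernels have $\kappa=1$. The Sinkhorn kernel has $\kappa=0$.

\begin{theorem}[Sharp Reversal Count]
\label{thm:count}
Fix a kernel satisfying \eqref{eq:tails} and $\theta,\eta\in(0,1)$. Put
\[
R_\star=\frac{\delta\ln(1/a)}{(1+\kappa)(1-\sqrt\theta)\ln(1/\delta)}.
\]
There is $\delta_0>0$, depending only on the kernel, $\theta$, and $\eta$, such that the following hold for $0<\delta<\delta_0$.
\begin{enumerate}
\item On every feasible set with $a\le1/2$, every score vector has at most $(1+\eta)R_\star$ $(\delta,\theta)$-reversals.
\item For every $m\ge2$, some pairwise distinct scores on $\mathcal B_m$ have $\lfloor(1-\eta)R_\star\rfloor$ $(\delta,\theta)$-reversals.
\end{enumerate}
\end{theorem}

Thus, for fixed $\theta$ and small fixed $\delta$, the maximum number of reversals on $\mathcal B_m$ is $\Theta(\log m)$. To leading order, no convex constraint with the same budget fraction is worse.

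The formula has a simple reading. A hard mask may spread a fraction $\delta$ of its mass over very small entries. These barely affect the second moment, but they hold entropy up to about $\delta\ln(1/a)$ per unit of budget. Cooling can only spend entropy, and the denominator is the cost of one reversal. In the construction, a few rows hold the entropy and a long cycle of budgets passes their changes to almost all other rows.

Taking $R_\star$ near one identifies the hardness beyond which a large fall is impossible.

\begin{corollary}[Hardness Floor]
\label{cor:floor}
Assume \eqref{eq:tails} and fix $c>0$. Let $\gamma_\star(m)$ be the infimum of $\gamma(t')$ over all scores on $\mathcal B_m$ and all $t>t'$ with $\gamma(t)\ge1-c\ln\ln m/\ln m$. Then
\[
\lim_{m\to\infty}\gamma_\star(m)=\Bigl(\max\Bigl\{0,\,1-\frac c{1+\kappa}\Bigr\}\Bigr)^2.
\]
\end{corollary}

\paragraph{Near-Binary Limit at a Fixed Budget Fraction.}
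When $a$ is fixed, a mask that is hard enough stays hard. Even so, cooling can multiply $1-\gamma$ by an unbounded factor.

\begin{theorem}[Near-Binary Rebound]
\label{thm:binary}
Assume \eqref{eq:tails} and fix a rational $a\in(0,1)$. Let $W(\delta)$ be the supremum of $1-\gamma(t')$ over all dimensions, all feasible sets with $k/n=a$, all scores, and all $t>t'$ with $1-\gamma(t)\le\delta$. As $\delta\to0$,
\[
W(\delta)=\Bigl(\frac2{1+\kappa}+o(1)\Bigr)\frac{\delta\ln(1/\delta)}{\ln\ln(1/\delta)}.
\]
The same formula holds if the feasible sets are restricted to polytopes with binary vertices.
\end{theorem}

\section{Worked Examples}

The \emph{center} $\bar p_F$ of a nonempty face $F$ of a feasible polytope is the minimizer of $\Omega$ on $F$. Lemma~\ref{lem:faces} below gives scores whose path passes arbitrarily near $\bar p_F$ and later near a chosen point, which may be the center of a subface or any relative interior point of $F$. This makes two examples checkable by hand.

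\subsection{Five Items with the Laplace Kernel}

Select two of five items, where item 1 cannot be chosen together with item 2 or item 3. The sets $\{2,3\}$, $\{1,4\}$, and $\{1,5\}$ span a face. By symmetry, its center has the form
\[
q(x)=\Bigl(1-x,\ x,\ x,\ \frac{1-x}2,\ \frac{1-x}2\Bigr).
\]
The second moment of $q(x)$ has its unique minimum at $x=3/7$. At that point the derivative of $\Omega(q(x))$ is
\[
2\psi(3/7)-\psi(4/7)-\psi(2/7)=\ln(54/49)\ne0.
\]
So the center is strictly harder than $q(3/7)$, and cooling lowers $\gamma$ for suitable scores.

\subsection{A Large Fall for Sinkhorn}

Let $J$ and $I$ be the all-ones and identity matrices of order $10^4$. Let $\Gamma$ be a binary matrix of that order with ten ones in each row and column. Consider
\[
P_1=\begin{pmatrix}J/11000&\Gamma/110\\ \Gamma/110&10I/11\end{pmatrix},
\qquad
P_2=\begin{pmatrix}0&\Gamma/10\\ \Gamma/10&0\end{pmatrix}.
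\]
Both are doubly stochastic. Since $(1/11000)(10/11)=(1/110)^2$, the logarithm of each positive entry of $P_1$ is a row term plus a column term. The same holds for $P_2$. Each matrix is therefore the center of the face defined by its support, and the two faces are nested. Their second moments are approximately $8281.8$ and exactly $2000$. Hence cooling can take a Sinkhorn plan of order $20{,}000$ from $\gamma>0.41$ to $\gamma<0.1$.

\section{Conclusion}

Normalized hardness remains a valid replacement for temperature under all matroid constraints. Under row and column budgets, the Laplace and Sinkhorn layers can lose almost all of their hardness logarithmically many times. Two repairs work on every feasible set: keep the second moment and use a uniform kernel, or keep the kernel and measure hardness by $\Omega$. Theorem~\ref{thm:matroid} shows that, among the statistics considered here, such a match between kernel and statistic is necessary.

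\paragraph{Limitations.}
These are worst-case results about exact solutions of \eqref{eq:mask}. The constructed scores have widely separated scales, and we make no claim about scores that arise in training. By Theorem~\ref{thm:count} itself, a fall from $1-\delta$ to a fixed level requires $m$ to be at least exponential in $1/\delta$. The sharp constants are proved only under \eqref{eq:tails}, which excludes the Gaussian kernel.

\appendix
\section{Supplementary Materials}

\subsection{Three Facts about Masks}

\begin{lemma}[Cooling Inequality]
\label{lem:cool}
Let $t>t'$, $p=p(t)$, and $q=p(t')$. Then $\psi(p_i)$ is finite whenever $p_i\ne q_i$, and
\[
\Omega(q)-\Omega(p)\ \ge\ \sum_i\psi(p_i)(q_i-p_i)\ \ge\ 0,
\]
where terms with $p_i=q_i$ are read as zero.
\end{lemma}

\noindent\textit{Proof.}
Optimality of $p$ and $q$ gives
\[
\langle r,q-p\rangle/t\le\Omega(q)-\Omega(p)\le\langle r,q-p\rangle/t',
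\]
so $\langle r,q-p\rangle\ge0$. Optimality of $p$ then gives $\Omega(p+s(q-p))-\Omega(p)\ge0$ for $0<s\le1$. Divide by $s$ and let $s\downarrow0$. By convexity, the $i$th difference quotient decreases to $\psi(p_i)(q_i-p_i)\in[-\infty,\infty)$. These limits have a nonnegative sum, so all are finite. The first inequality is convexity. \hfill$\square$

\begin{lemma}[Visiting Faces]
\label{lem:faces}
Let $K$ be a feasible polytope and $\varepsilon>0$. In each case below, there are pairwise distinct scores and strictly decreasing temperatures whose masks lie within $\varepsilon$ of the listed points, in the listed order:
\begin{enumerate}
\item $\bar p_{F_1},\dots,\bar p_{F_J}$, for nonempty faces $F_1\supseteq\dots\supseteq F_J$;
\item $\bar p_F,\,q$, for a face $F$ and a point $q$ in its relative interior.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
The mass is constant on $K$, so each face $F$ has a vector $w_F$ with $\langle w_F,\cdot\rangle\ge0$ on $K$ and equality exactly on $F$. Let $\Lambda\to\infty$ and suppose that $r/t=z_\Lambda-w_\Lambda$, where $z_\Lambda\to z$ and the function $\langle w_\Lambda,\cdot\rangle$ vanishes on $F$ and is at least $\Lambda\langle w_F,\cdot\rangle$ on $K$. Let $p^*$ maximize $\langle z,\cdot\rangle-\Omega$ on $F$. The mask $p$ satisfies
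\[
\langle z_\Lambda,p\rangle-\Omega(p)-\Lambda\langle w_F,p\rangle\ge\langle z_\Lambda,p^*\rangle-\Omega(p^*).
\]
Every limit point of $p$ therefore lies in $F$ and is a maximizer there. Hence $p\to p^*$.

For case 1, take $r=-\sum_i\Lambda^{-2i}w_{F_i}$ and $t_j=\Lambda^{-2j-1}$. In $r/t_j$, the terms with $i\le j$ form $-w_\Lambda$ for the face $F_j$, and the other terms tend to zero.

For case 2, put $z_i=\psi(q_i)$ if $0<q_i<1$ and $z_i=0$ otherwise. Coordinates with $q_i\in\{0,1\}$ are constant on $F$, so $q$ maximizes $\langle z,\cdot\rangle-\Omega$ on $F$. Take $r=z-\Lambda^2w_F$ with temperatures $\Lambda$ and $1$.

In both cases, fix a large $\Lambda$ and perturb $r$ slightly to make its entries distinct. \hfill$\square$

\medskip
Write $D(p)=\sum_ip_i(1-p_i)=(1-\gamma(p))(1-a)k$.

\begin{lemma}[Misplaced Mass]
\label{lem:round}
Let $S$ index $k$ largest entries of a mask $p$, and let $\xi=\sum_{i\notin S}p_i=\sum_{i\in S}(1-p_i)$. Then $\xi\le(1-\gamma(p))k$.
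\end{lemma}

\noindent\textit{Proof.}
With $c=\min_{i\in S}p_i$, we have $D(p)\ge c\sum_{i\in S}(1-p_i)+(1-c)\sum_{i\notin S}p_i=\xi$. \hfill$\square$

\subsection{Proof of the Matroid Boundary}

\paragraph{Matched Statistics.}
If $\phi'=\alpha\psi+\alpha'$, then $\alpha\ge0$ by convexity, and $M_\phi-\alpha\Omega$ is constant on $K$. Lemma~\ref{lem:cool} gives monotonicity.

\paragraph{One Budget.}
We use the standard single-crossing argument. Let $t>t'$, $p_i=\sigma((r_i-b)/t)$, and $q_i=\sigma((r_i-b')/t')$, with equal total mass. Let $\rho$ solve $(\rho-b)/t=(\rho-b')/t'$, and put $c=\sigma((\rho-b)/t)$. Then
\[
c\le p_i\le q_i\quad\text{if }r_i\ge\rho,\qquad q_i\le p_i\le c\quad\text{if }r_i\le\rho.
\]
If $c\in\{0,1\}$, all differences $q_i-p_i$ have the same weak sign, so $p=q$. Otherwise $\phi(q_i)-\phi(p_i)\ge\phi'(c)(q_i-p_i)$ for every $i$. Summing gives $M_\phi(q)\ge M_\phi(p)$. For $\phi(x)=x^2$, the inequality is strict unless $p=q$.

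\paragraph{Matroids.}
If $\mathcal I$ is a matroid, then $K=K(\mathcal I,f,k)$ is the base polytope of a matroid, obtained by adding free elements and truncating. Every edge of a matroid base polytope is parallel to a difference $\mathbf e_i-\mathbf e_j$ of coordinate vectors \citep{ggms}.

Given a face $F$, join items $i$ and $j$ when an edge of $F$ has this direction, and call the connected components blocks. The edges of $F$ span its direction space, so $\operatorname{aff}F$ is defined by fixing the mass of each block. Let $p^F(t)$ be the mask for the feasible set $\operatorname{aff}F\cap[0,1]^n$. It is constant on singleton blocks and is a one-budget mask on every other block. Hence $g_F(t)=M_\phi(p^F(t))$ is continuous and nonincreasing.

If $p(t)$ lies in the relative interior of $F$, it is a local maximizer on $\operatorname{aff}F\cap[0,1]^n$, so $p(t)=p^F(t)$ by concavity. Thus the continuous function $g(t)=M_\phi(p(t))$ agrees at every $t$ with one of the finitely many $g_F$. Suppose that $t_1<t_2$ and $g(t_1)<g(t_2)$. Let $t_0$ be the last point of $[t_1,t_2]$ at which $g=g(t_1)$. Then $g>g(t_0)$ on $(t_0,t_2]$. Some $g_F$ agrees with $g$ along a sequence decreasing to $t_0$, and so also at $t_0$. This contradicts the monotonicity of $g_F$.

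Now let the scores be distinct. Then $\langle r,\cdot\rangle$ is nonconstant on every edge, so its maximizer on $K$ is a single vertex, and $\gamma(t)\to1$ as $t\to0$. Continuity gives the existence of the required temperature. If a hardness below $1$ were attained twice, it would be attained on an interval. Two temperatures $t>t'$ in that interval would have masks $p,q$ in the relative interior of the same face, which is not a vertex. The strict one-budget inequality forces $p=q$. For $i\ne j$ in one block, we have $p_i,p_j\in(0,1)$ and
\[
(r_i-r_j)/t=\psi(p_i)-\psi(p_j)=(r_i-r_j)/t',
\]
which is impossible.

\paragraph{Other Rules.}
Assume that statement 1 holds and $\mathcal I$ is not a matroid. We first recall a standard reduction \citep[Chapter~39]{schrijver}. Choose $I,J$ violating the matroid condition with $|I\setminus J|$ minimal. Since $\mathcal I$ is closed under subsets, there is $i_0\in I\setminus J$. Put $T=I-i_0$. Applying minimality twice gives distinct $i_1,i_2\in J\setminus I$ such that
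\[
T+i_0,\ \ T+i_1+i_2\in\mathcal I,\qquad T+i_0+i_1,\ \ T+i_0+i_2\notin\mathcal I.
\]

Take integers $1<j<f$ and $k=|T|+1+j$. In $K(\mathcal I,f,k)$, fix the coordinates in $T$ to one and those in $E\setminus(T\cup\{i_0,i_1,i_2\})$ to zero. The inequalities $p_{i_0}+p_{i_1}\le1$ and $p_{i_0}+p_{i_2}\le1$ hold on this face. Let $F$ be the subface where both are tight. Its vertices are $T+i_0$ with any $j$ free items, and $T+i_1+i_2$ with any $j-1$ free items.

Let $q(x)\in F$ have entries $1-x,x,x$ at $i_0,i_1,i_2$, and the entry $y=(j-x)/f$ at every free item. For $0<x<1$, it is a positive combination of all vertices of $F$, so it lies in the relative interior. By symmetry, the center of $F$ is one of the points $q(x)$. The derivative of $\Omega(q(x))$ is $2\psi(x)-\psi(1-x)-\psi(y)$, which is negative near $0$ and positive near $1$. So the center has $0<x<1$ and satisfies
\begin{equation}
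\label{eq:psi}
2\psi(x)-\psi(1-x)=\psi(y).
\end{equation}
Statement 1 and case 2 of Lemma~\ref{lem:faces} imply that the center also minimizes $M_\phi(q(x))$ over $0<x<1$. Hence it satisfies
\begin{equation}
\label{eq:phi}
2\phi'(x)-\phi'(1-x)=\phi'(y).
\end{equation}

The left side of \eqref{eq:psi} is continuous and strictly increasing in $x$. It exceeds $\psi(x)$ for $x>1/2$ and is below $\psi(x)$ for $x<1/2$. So for every $y\in(0,1)$, Equation~\eqref{eq:psi} has a unique solution $x(y)$, which is continuous in $y$ and lies strictly between $1/2$ and $y$ when $y\ne1/2$. As $j$ and $f$ vary, the centers supply a dense set of values $y$. By continuity, \eqref{eq:phi} holds for every $y$ with $x=x(y)$.

Subtract constants so that $\psi(1/2)=\phi'(1/2)=0$. This preserves both equations. The ratio $H=\phi'/\psi$ extends continuously to $1/2$, because $\psi'(1/2)>0$. For $y\ne1/2$ and $x=x(y)$,
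\[
H(y)=\frac{2\psi(x)}{\psi(y)}\,H(x)+\frac{-\psi(1-x)}{\psi(y)}\,H(1-x).
\]
The weights are positive and sum to one, and both $x$ and $1-x$ are strictly closer to $1/2$ than $y$ is. Therefore, on any interval $[\varepsilon,1-\varepsilon]$, a maximizer of $H$ closest to $1/2$ must be $1/2$ itself. The same holds for minimizers. Hence $H$ is constant, and $\phi'$ is an affine function of $\psi$. \hfill$\square$

\subsection{The Cycle Construction}

In this subsection the kernel is positive everywhere, that is, $\psi(0)=-\infty$.

\paragraph{Parameters.}
Fix $\theta\in(0,1)$. Choose a rational $\mu\in(1-\sqrt\theta,1)$, and then $\varepsilon\in(0,1/4)$ with
\[
(1-\mu+\varepsilon)^2+3\varepsilon<\theta.
\]
Write $\mu=u/v$ with integers $v>u\ge1/\varepsilon$. For $0<\delta\le\varepsilon$ and an order $m$, put
\[
\ell=\Bigl\lceil\frac{\mu}{(1-2\varepsilon)\delta}\Bigr\rceil,\qquad N=\Bigl\lfloor\frac m{u+\ell v}\Bigr\rfloor.
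\]

\paragraph{The Faces.}
Form row groups $X_0,\dots,X_\ell$ and column groups $Y_0,\dots,Y_\ell$. The groups $X_0$ and $Y_0$ are copies of $\mathbb Z_N\times[u]$, and the others are copies of $\mathbb Z_N\times[v]$. Fewer than $u+\ell v$ spare rows remain. Match them to the spare columns with entries equal to one.

For integers $2\le A,B\le N$ and $0<y<1$, the other nonzero entries of a matrix $P(y)$, at row $(g,\alpha)$ and column $(g',\alpha')$, are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Groups & Condition & Entry\\
\midrule
$X_i\times Y_i$, $1\le i\le\ell$ & $g'=g$, $\alpha'=\alpha$ & $1-\mu y$\\
$X_i\times Y_{i+1}$, $1\le i<\ell$ & $g'=g$ & $\mu y/v$\\
$X_\ell\times Y_0$ & $g'=g$ & $y/v$\\
$X_0\times Y_0$ & $g'-g\in\{0,\dots,A-1\}$, $\alpha'=\alpha$ & $(1-y)/A$\\
$X_0\times Y_1$ & $g'-g\in\{0,\dots,B-1\}$ & $y/(vB)$\\
\bottomrule
\end{tabular}
\end{center}
Rows of $X_0$ and columns of $Y_0$ sum to $(1-y)+y$. The other nonspare rows and columns sum to $(1-\mu y)+\mu y$. So $P(y)\in\mathcal B_m$. Let $F_{A,B}$ be the face of $\mathcal B_m$ whose matrices vanish outside the support of $P(y)$. It shrinks when $A$ or $B$ decreases.

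\paragraph{Their Centers.}
The groups form the cycle $X_0,Y_1,X_1,\dots,Y_\ell,X_\ell,Y_0,X_0$. The alternating sum of $\psi$ around it is
\[
G_{A,B}(y)=\psi\Bigl(\frac y{vB}\Bigr)+(\ell-1)\psi\Bigl(\frac{\mu y}v\Bigr)+\psi\Bigl(\frac yv\Bigr)-\ell\,\psi(1-\mu y)-\psi\Bigl(\frac{1-y}A\Bigr).
\]
This function is continuous and increases strictly from $-\infty$ to $\infty$. Let $y$ be its root, and write $P=P(y)$. Since the alternating sum vanishes, we can assign a number to each group so that, on every entry in the table, $\psi(P_{ij})$ is the row's number plus the column's number. For $Q\in F_{A,B}$, convexity and the equality of row and column sums give
\[
\Omega(Q)-\Omega(P)\ge\sum\psi(P_{ij})(Q_{ij}-P_{ij})=0,
\]
where the sum runs over the entries in the table. Hence $P$ is the center of $F_{A,B}$.

Call the pair $(A,B)$ \emph{hard} if $G_{A,B}(\varepsilon\delta)\ge0$ and \emph{soft} if $G_{A,B}(1-\varepsilon)\le0$. Neither condition depends on $m$.

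\begin{lemma}[Alternating Pairs]
\label{lem:pairs}
Let $N\ge1/\varepsilon$. Suppose that $2R$ pairs in $\{2,\dots,N\}^2$ are coordinatewise nonincreasing and are alternately hard and soft, starting with hard. Then some pairwise distinct scores on $\mathcal B_m$ have $R$ $(\delta,\theta)$-reversals.
\end{lemma}

\noindent\textit{Proof.}
On $\mathcal B_m$ we have $\gamma=(M_2-1)/(m-1)$. A row of $X_0$ contributes at most $1$ to $m-M_2$. Any other nonspare row contributes at most $1-(1-\mu y)^2\le2\mu y$, and a spare row contributes zero. A hard pair has root $y\le\varepsilon\delta$. Since $m-1\ge\ell vN$, its center satisfies
\[
1-\gamma\le\frac{uN+2\mu y\,\ell vN}{\ell vN}\le\frac\mu\ell+2\mu\varepsilon\delta<\delta.
\]
A row of $X_i$ with $i\ge1$ has second moment at most $(1-\mu y)^2+1/u$. The remaining rows have second moment at most $1$ and form a fraction at most $\mu/\ell+1/N$ of all rows. A soft pair has root $y\ge1-\varepsilon$, so its center satisfies
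\[
\gamma\le\frac{M_2}m\le(1-\mu+\varepsilon)^2+\frac1u+\frac\mu\ell+\frac1N<\theta.
\]
Both bounds are strict and the faces are nested, so case 1 of Lemma~\ref{lem:faces} applies. \hfill$\square$

\subsection{Proof of the Kernel Dichotomy}

Suppose that $\psi(0)=-\infty$. Decreasing $\delta$ only strengthens the claim, so assume $\delta\le\varepsilon$. For fixed $A$, every sufficiently large $B$ gives a soft pair. For fixed $B$, every sufficiently large $A$ gives a hard pair. Start at $(2,2)$, increase $B$ until the pair is soft, and then increase $A$ until it is hard. Repeat until $2R$ pairs have been recorded. Reverse their order, take $m$ large, and apply Lemma~\ref{lem:pairs}.

Suppose instead that $\psi(0)$ is finite. The function $h(x)=x\omega(1)-\omega(x)$ is continuous and strictly concave, with $h(0)=h(1)=0$. With $c=\omega(1)-\psi(0)$, it satisfies
\[
2h(1/2)\,x(1-x)\le h(x)\le cx.
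\]
Let $p,q$ be the masks of a reversal. Lemma~\ref{lem:cool} gives $\sum_ih(q_i)\le\sum_ih(p_i)$. Take $S$ and $\xi\le\delta k$ from Lemma~\ref{lem:round}, and apply Jensen's inequality on $S$. Since $a\le1/2$,
\[
h(1/2)(1-\theta)\le\frac{2h(1/2)D(q)}k\le\frac1k\sum_ih(p_i)\le c\delta+\max_{0\le s\le\delta}h(1-s).
\]
The right side tends to zero with $\delta$ and does not depend on $K$. So no reversal exists when $\delta$ is small. \hfill$\square$

\subsection{Proof of the Sharp Reversal Count}

Write $L=\ln(1/\delta)$, $\beta=a+(1-a)\theta$, and $c_0=2+4C$. All $o(1)$ terms refer to $\delta\to0$ and are uniform in the dimension, the feasible set, and the scores.

\paragraph{Cost of One Reversal.}
Let $p,q$ be its two masks, and take $S$ and $\xi\le\delta k$ for $p$ from Lemma~\ref{lem:round}. By Cauchy--Schwarz, $\sum_{i\in S}q_i\le\sqrt{kM_2(q)}\le k\sqrt\beta$. Hence
\begin{equation}
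\label{eq:moved}
\sum_{i\notin S}q_i=\sum_{i\in S}(1-q_i)\ge(1-\sqrt\beta)k.
\end{equation}
Let $d(y,x)=y\ln(y/x)-y+x$, with $d(0,0)=0$. Then $d(y,x)\ge0$ and $d(y,x)\ge yL-x/\delta$. The second bound follows from $d(y,x/\delta)\ge0$. Lemma~\ref{lem:cool} and \eqref{eq:tails} give
\begin{align*}
\Omega(q)-\Omega(p)&\ge\sum_i\int_{p_i}^{q_i}\bigl(\psi(x)-\psi(p_i)\bigr)\,dx\\
&\ge\sum_i\bigl[d(q_i,p_i)+\kappa\,d(1-q_i,1-p_i)-2C|q_i-p_i|\bigr].
\end{align*}
The middle term is omitted when $\kappa=0$, and all terms are finite by Lemma~\ref{lem:cool}. Keep the first term only for $i\notin S$ and the second only for $i\in S$. Using \eqref{eq:moved}, $\xi/\delta\le k$, and $\|q-p\|_1\le2k$, we obtain
\begin{equation}
\label{eq:cost}
\Omega(q)-\Omega(p)\ge k\bigl[(1+\kappa)(1-\sqrt\beta)L-c_0\bigr].
\end{equation}

\paragraph{Entropy Available.}
Let $p$ now be the hard mask of the first reversal. Use $x\ln(1/x)\le1-x$ on $S$ and $x\ln(1/x)\le x\ln(1/a)+a-x$ outside $S$. Since $na=k$,
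\[
\sum_ip_i\ln(1/p_i)\le\xi\ln(1/a)+k.
\]
By \eqref{eq:tails}, $\omega(x)\ge x\ln x-(1+C)x$ and $\omega(1)\le\kappa-1+C\le C$. Convexity gives $\Omega(q)\le k\omega(1)$ for every $q\in K$. Therefore
\begin{equation}
\label{eq:supply}
\max_K\Omega-\Omega(p)\le k\bigl[\delta\ln(1/a)+c_0\bigr].
\end{equation}

\paragraph{Upper Bound.}
The value of $\Omega$ never decreases under cooling. If there are $R\ge1$ reversals, then \eqref{eq:cost} and \eqref{eq:supply} give the nonasymptotic bound
\[
R\bigl[(1+\kappa)(1-\sqrt\beta)L-2c_0\bigr]\le\delta\ln(1/a).
\]
For $a\le1/2$, we have $1-\sqrt\beta\ge(1-\beta)/2\ge(1-\theta)/4$. So the bracket is at least $1$ when $\delta$ is small. This forces $a\le e^{-1/\delta}$, and hence $\beta=\theta+o(1)$. It follows that $R\le(1+o(1))R_\star$.

\paragraph{Lower Bound.}
In the cycle construction, choose $\mu$ close to $1-\sqrt\theta$ and $\varepsilon$ small, so that also
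\begin{equation}
\label{eq:slack}
\lambda:=\frac{(1-\eta)\mu}{(1-2\varepsilon)(1-\sqrt\theta)}<1.
\end{equation}
Every argument of $\psi$ in $G_{A,B}$ other than $1-\mu y$ is at most $1/2$, and there $\psi(x)=\ln x+O(1)$. Since $\mu<1$ is fixed, $\psi(1-\mu y)=-\kappa\ln y+O(1)$. Thus, with $\nu=(1+\kappa)\ell+1$,
\[
\bigl|G_{A,B}(y)-\nu\ln y+\ln(1-y)-\ln(A/B)\bigr|\le c_1\ell,
\]
where $c_1$ depends only on $C$, $u$, and $v$. Put
\[
U=\bigl\lceil e^{c_1\ell}/\varepsilon\bigr\rceil,\qquad V=\bigl\lceil e^{c_1\ell}(\varepsilon\delta)^{-\nu}\bigr\rceil.
\]
A pair is soft if $B/A\ge U$ and hard if $A/B\ge V$.

Let $R=\lfloor(1-\eta)R_\star\rfloor$. We may assume that $R\ge1$. With $A_j=2(UV)^{R-j}$, the sequence
\[
(A_0,UA_1),\ (A_1,UA_1),\ (A_1,UA_2),\ (A_2,UA_2),\ \dots,\ (A_R,UA_R)
\]
is coordinatewise nonincreasing and alternates between hard and soft. By Lemma~\ref{lem:pairs}, it suffices to show $A_0\le N$, which also gives $N\ge U\ge1/\varepsilon$. We have
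\[
\ln(UV)=(1+\kappa)\ell L+O(\ell+L)=(1+o(1))\frac{(1+\kappa)\mu L}{(1-2\varepsilon)\delta},
\]
so $\ln(A_0/2)=R\ln(UV)\le(\lambda+o(1))\ln m$. On the other hand, $R\ge1$ implies $\ln m\ge(1-\sqrt\theta)L/\delta$, while $\ln(u+\ell v)=O(L)$. Hence $\ln(N/2)=(1-o(1))\ln m$. By \eqref{eq:slack}, $A_0\le N$ for all small $\delta$. \hfill$\square$

\medskip
\noindent\textit{Proof of the Hardness Floor.}
For $\delta=c\ln\ln m/\ln m$ and fixed $\theta\in(0,1)$,
\[
R_\star\to\frac c{(1+\kappa)(1-\sqrt\theta)}.
\]
Apply Theorem~\ref{thm:count} with $\eta$ small. If this limit is below one, there is no reversal for large $m$, so $\gamma_\star(m)\ge\theta$. If it exceeds one, a reversal exists for large $m$, so $\gamma_\star(m)\le\theta$. The two cases are $\sqrt\theta<1-c/(1+\kappa)$ and $\sqrt\theta>1-c/(1+\kappa)$. Together with $\gamma_\star(m)\ge0$, they give the limit. \hfill$\square$

\subsection{Proof of the Near-Binary Rebound}

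Write $L=\ln(1/\delta)$ and $s=a(1-a)\delta$. The condition $1-\gamma(p)\le\delta$ is equivalent to $D(p)\le sn$.

\paragraph{Upper Bound.}
Let $p=p(t)$, $q=p(t')$, $x_i=\min\{p_i,1-p_i\}$, and $z=(\ln L)^2/L$. Split the coordinates into $Z_0=\{i:p_i\le z\}$, $Z_1=\{i:p_i\ge1-z\}$, and the rest $Z_*$. For small $\delta$,
\[
|Z_*|\le\frac{2sn}z,\qquad \sum_{i\notin Z_*}x_i\le\frac{sn}{1-z}.
\]
Put $\xi_0=\sum_{i\in Z_0}q_i$ and $\xi_1=\sum_{i\in Z_1}(1-q_i)$. Since $p$ and $q$ have equal mass, $|\xi_0-\xi_1|=O(sn/z)$.

By \eqref{eq:tails}, $|\psi(p_i)|\le\ln(1/x_i)+C$. Together with the monotonicity of $\psi$, this gives
\[
\psi(p_i)(q_i-p_i)\le
\begin{cases}
\psi(z)q_i+x_i(\ln(1/x_i)+C),&i\in Z_0,\\
-\psi(1-z)(1-q_i)+x_i(\ln(1/x_i)+C),&i\in Z_1,\\
\ln(1/z)+C,&i\in Z_*.
\end{cases}
\]
The left sides have a nonnegative sum by Lemma~\ref{lem:cool}. Since $x\ln(1/x)\le x\ln(1/s)+s$, the terms containing $x_i$ sum to at most $(1+o(1))snL$. The contribution of $Z_*$ is $O(sn\ln L/z)=o(snL)$, and so is the error from replacing $\xi_1$ by $\xi_0$. Hence
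\[
\bigl(\psi(1-z)-\psi(z)\bigr)\,\xi_0\le(1+o(1))snL.
\]
The coefficient on the left is $(1+\kappa+o(1))\ln L$. Therefore
\[
D(q)\le\xi_0+\xi_1+|Z_*|\le\Bigl(\frac2{1+\kappa}+o(1)\Bigr)\frac{snL}{\ln L}.
\]
Dividing by $a(1-a)n$ proves the upper bound.

\paragraph{Lower Bound.}
Fix $\theta\in(0,1)$ and $c>(1+\kappa)(1-\sqrt\theta)$. Put
\[
m=\Bigl\lfloor\frac1{\delta L^2}\Bigr\rfloor,\qquad \delta_m=\frac{c\ln\ln m}{\ln m}=(c+o(1))\frac{\ln L}L.
\]
For small $\delta$, Corollary~\ref{cor:floor} gives a $(\delta_m,\theta)$-reversal on $\mathcal B_m$. Its masks satisfy $D(p)\le\delta_m(m-1)$ and $D(q)\ge(1-\theta)(m-1)$.

Let $n$ be the least integer such that $n\ge\delta_m(m-1)/s$ and $an$ is an integer. Then $n/m^2\to\infty$. We can therefore append coordinates fixed at zero or one to obtain a polytope with binary vertices, $n$ coordinates, and budget $an$. This changes neither the original mask entries nor $D$. In the new polytope, $1-\gamma(p)\le\delta$, while
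\[
1-\gamma(q)\ge(1-o(1))\frac{(1-\theta)\delta}{\delta_m}=\Bigl(\frac{1-\theta}c-o(1)\Bigr)\frac{\delta L}{\ln L}.
\]
As $c$ decreases to $(1+\kappa)(1-\sqrt\theta)$, the constant $(1-\theta)/c$ tends to $(1+\sqrt\theta)/(1+\kappa)$. Letting $\theta\to1$ gives $2/(1+\kappa)$. \hfill$\square$

\end{document}
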